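# The Price of Low Rank in the Evasion Attackability of Multi-label Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank regularization has been proposed as a defense of multi-label classifiers against evasion attack. We determine how far this defense can go for linear classifiers. On a sparse task with $m$ labels, where a full-rank classifier cannot be attacked at all, we find the least number of labels that an accurate classifier of rank $R$ loses to one bounded perturbation. This number is a constant fraction of $m$ for $R=O(\sqrt m)$. It falls along a Gaussian tail to $m^{1/2+o(1)}$ at rank of order $\sqrt{m\log m}$, and then decays like $m/R$. The leading constants are exact in the first and last regimes. The task is extremal: every linear classifier can be compressed to rank $R$, with its clean scores nearly unchanged, at no greater price relative to its margin. We also construct nearly orthonormal data on which a nuclear-norm SVM loses half of its labels to a perturbation of size $\tilde O(m^{-1/2})$, while the ordinary SVM resists every perturbation smaller than $1/2$.

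## 1 Introduction

Tagging and recommendation systems predict very many labels, of which only a few apply to any one input. Their weight matrices are often constrained to have low rank (Yu et al. 2014). An adversary who perturbs an input acts on all of these labels at once.

Yang, Han and Zhang (2021a) measured this threat by the **attackability**, the largest number of labels that one bounded perturbation makes wrong. Their risk bounds increase with the rank of the weights, and they accordingly recommended low-rank constraints as a countermeasure. Their experiments also showed that a strong constraint costs accuracy. This leaves a basic problem: **given a rank, a clean accuracy and an attack budget, what is the least attackability that any training method can reach?** We divide it into two questions:

- How many labels must every accurate low-rank classifier lose?
- Can an arbitrary classifier be brought to low rank without losing more?

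There are two difficulties. First, a small margin on each label does not show that many labels fall to the same perturbation. The lower bound must handle every arrangement of the decision boundaries. Second, the standard ways of reducing rank fail. Truncating the spectrum destroys clean scores, while a plain random projection can make correlated labels fall together.

Our contributions are as follows.

- We prove a lower bound for all linear classifiers of rank $R$. If $R=o(\sqrt m)$, a single input-independent perturbation makes an accurate classifier wrong on a constant fraction of the labels (Theorem 1).
- We give a compression method that matches this bound for every weight matrix (Theorem 2). The two results determine the trade-off between rank, accuracy and attackability on a sparse task (Theorem 3).
- We show that nuclear-norm training can reduce the budget needed to attack half of the labels by a factor $\tilde\Omega(\sqrt m)$ (Theorem 4).

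## 2 Related works

**Robustness of low-rank models.** Yang, Han and Zhang (2021b) showed, through an upper bound on the risk, how aligned decision boundaries can help an attack transfer between labels. Barsbey et al. (2026) related spectral compressibility to operator norms and observed experimentally that nuclear-norm regularization can harm robustness. Elhage et al. (2022) and Gorton and Lewis (2025) observed that vulnerability grows when features outnumber dimensions. Stevinson et al. (2026) derived the optimal attack on a pair of classes through a linear bottleneck. The qualitative tension between compression and robustness is due to these works. They do not determine how many labels every accurate classifier must lose.

Two ingredients of our lower bound are known. A low-rank projection shrinks most directions, as used in laws of robustness (Bubeck, Li and Nagaraj 2021; Shmalo 2026). A random vector in the span of the boundary normals makes an effective universal attack (Moosavi-Dezfooli et al. 2017).

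**Compression of multi-label classifiers.** Random projections preserve large-margin predictions on fixed inputs (Arriaga and Vempala 2006) and allow sparse label vectors to be recovered (Hsu et al. 2009). Garg, Kleinberg and Peng (2026) proved nearly matching rank bounds for linearly decoding sparse features without an adversary. For constant sparsity, the required rank is logarithmic in $m$. Linear sketches fail on adaptively chosen inputs (Hardt and Woodruff 2013), and we determine how many outputs have to fail at once. Our construction borrows two ideas: keeping large singular directions while randomizing small ones (Benzing et al. 2019), and rescaling vectors into a balanced position (Forster 2002).

## 3 Attackability of Low-rank Classifiers

**Notations and Problem Definition.** An instance is $(x,y)\in\mathbb R^d\times\{-1,1\}^m$. A linear classifier is $h(x)=Wx+b$, where $W$ has rows $w_1,\dots,w_m$. Its rank is the rank of $W$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_*$ for the nuclear norm, and $\bar\Phi$ for the upper tail of the standard normal distribution. Logarithms are natural. The attackability at budget $\mu$ is

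$$
C^*_\mu(h;x,y)=\max_{\|r\|\le\mu}\#\{j:\ y_jh_j(x+r)\le0\},\qquad A_\mu(h)=\mathbb E\,C^*_\mu(h;x,y).
$$

In particular, $A_0(h)$ is the expected number of clean errors.

### Lower Bound of Attackability

**Definition 1.** In an *additive task*, the labels are independent and nonconstant, and

$$x=\xi+\sum_{j:\,y_j=1}\phi_j .$$

Here $\xi$ is any random vector independent of $y$, and the matrix $(\phi_1,\dots,\phi_m)$ has spectral norm at most $1$. The *informedness* of $h$ on label $j$ is

$$J_j=\Pr[h_j(x)>0\mid y_j=1]+\Pr[h_j(x)<0\mid y_j=-1]-1 .$$

We put $J=\sum_j\max\{J_j,0\}$.

The quantity $J$ counts the labels that have been learned. It is $0$ for a constant classifier and $m$ for a perfect one.

**Theorem 1. [Lower bound for every low-rank classifier]** *Let $h$ have rank at most $R$ on an additive task, where $3\le R\le d$.*

*(a) If $R<\mu^2J$, then*

$$A_\mu(h)\ \ge\ J\,\bar\Phi\!\left(\frac{R}{\sqrt{\mu^2J-R}}\right).$$

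*One perturbation, independent of the instance, causes this many errors in expectation.*

*(b) For every $\delta\in(0,1)$ there is $K=K(\delta)$ such that, if $R\ge K$ and $0<\mu\le1$, then*

$$A_\mu(h)\ \ge\ (1-\delta)\frac{\mu^2J}{R}-K .$$

Part (b) rests on the following geometric fact. All proofs are in the Supplementary.

**Lemma 1.** *For every $\delta\in(0,1)$ there is $K$ with the following property. If $k\ge K$ and $u_1,\dots,u_N$ are unit vectors with $N\ge Kk$, then some $r$ with $\|r\|^2\le k$ satisfies $\langle u_j,r\rangle\ge1$ for at least $(1-\delta)k$ indices.*

For orthonormal vectors the count cannot exceed $k$. Thus no arrangement of a large pool of boundaries is asymptotically safer than an orthogonal one.

**Remark 1.** We make two observations.

1) The theorem holds however $h$ was trained, so more data and adversarial training cannot overcome it.

2) Part (a) has no hidden constants. With $J=900{,}000$, $R=100$ and $\mu=1/4$, one fixed perturbation causes more than $300{,}000$ errors per instance on average.

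## 4 Attackability Control by Blockwise Compression

### Problem Reformulation

Rescale the scores so that $\|w_j\|\le1$, and let $\gamma>\mu$. We seek a low-rank matrix $W'$ with $W'x\approx Wx$ on clean inputs. A label whose new signed score is at least $\gamma$ can be flipped only if the attack lowers that score by $\gamma$. We therefore need to control

$$
\operatorname{amp}(W',y)=\max_{\|r\|\le1}\#\{j:\ -y_j\langle w'_j,r\rangle\ge\gamma/\mu\}. \tag{1}
$$

A single random projection is not enough. Suppose that half of the rows coincide and the others are orthonormal. An unbiased random projection of the row space stretches the common row by a factor of order $\sqrt{m/R}$, so $m/2$ labels can fall together.

Giving a direction a share $\pi\le1$ of one dimension stretches it by about $\pi^{-1/2}$. The next lemma chooses these shares, as the eigenvalues of a matrix $\Pi$, for all sets of labels at once.

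**Lemma 2.** *Let $\|w_j\|\le1$, $T>1$ and $0<p\le1$. There are weights $F_j>0$ with the following property. On the span of the $w_j$, let $\Pi$ be obtained from $\sum_jF_jw_jw_j^\top$ by replacing each eigenvalue $\lambda$ with $\min\{\lambda,1\}$. Then $\operatorname{tr}\Pi\le pm$. Moreover, for every $S\subseteq[m]$ and all signs, the vector $v=\sum_{j\in S}\pm F_jw_j$ satisfies*

$$
v^\top\Pi^{-1}v\ \le\ F(S)\bigl(1+T^2F(S)-T^2p|S|\bigr),\qquad F(S)=\sum_{j\in S}F_j. \tag{2}
$$

*If the $w_j$ are orthonormal, one can take $F_j=p$.*

### Blockwise Random Projection

> **Algorithm 1: Blockwise Random Projection**
>
> **Input:** $h=(W,b)$, an orthogonal decomposition $\bigoplus_iE_i$ of the row space, and ranks $R_i$ with sum at most $R$.
>
> 1. On each $E_i$, independently draw a positive semidefinite matrix $X_i$ of rank at most $R_i$ whose mean is the identity of $E_i$. Use a Gaussian sketch, a rescaled random orthogonal projection, or the identity itself. Extend $X_i$ by zero.
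> 2. Set $W'=W\sum_iX_i$.
>
> **Output:** $h'(x)=W'x+b$.

Let $n_\gamma(x,y)=\#\{j:\ y_jh_j(x)<\gamma+\|x\|/\log m\}$ count the labels on which the original classifier lacks margin.

**Theorem 2. [Upper bound for every weight matrix]** *Fix $0<\mu<\gamma$ and $\delta\in(0,1)$. There is $K$, depending only on $\gamma/\mu$ and $\delta$, such that the following holds for all $m\ge K$, all $d$, and all $h$ with $\|w_j\|\le1$.*

*In each range of $R$ below, Algorithm 1 can be configured without access to data so that, for every fixed $(x,y)$, with probability at least $1-m^{-3}$,*

$$\max_j|h'_j(x)-h_j(x)|\le\|x\|/\log m \tag{3}$$

*and the corresponding bound holds.*

*(a) If $\log^7m\le R\le m/\log m$, then*

$$
C^*_\mu(h';x,y)\le n_\gamma(x,y)+(1+\delta)\,m\,\bar\Phi\!\left((1-\delta)\frac{\gamma R}{\mu\sqrt m}\right)+\frac{m\log^7m}{R}.
$$

*(b) If $K\sqrt m\,\log m\le R\le m$, then*

$$
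C^*_\mu(h';x,y)\le n_\gamma(x,y)+(1+\delta)\frac{\mu^2m}{\gamma^2R}.
$$

*When the rows are orthonormal, (b) holds for $K\sqrt{m\log m}\le R\le m$.*

**Remark 2.** The attacker chooses $r$ after seeing $W'$, so no secret randomness is used. A spectral-norm argument cannot give these bounds. For $W=I$, a rank-$R$ matrix with diagonal close to $1$ has spectral norm at least about $m/R$. Counting flipped labels through that norm gives at best $(\mu/\gamma)^2(m/R)^2$, which exceeds (b) by a factor $m/R$.

Part (a) needs only a singular value decomposition. Part (b) obtains its weights from a fixed-point theorem, and we claim no running time for it.

## 5 Attackability Evaluation on Two Tasks

We now evaluate the bounds on two explicit tasks. Both evaluations are proved rather than simulated.

### Validation of the Bounds on a Sparse Task

**Task.** Fix $s>0$. The coordinates of $x\in\{0,1\}^m$ are independent, each equal to $1$ with probability $s/m$, and $y_j=2x_j-1$. The classifier $h_j(x)=x_j-\frac12$ has zero attackability for every $\mu<\frac12$.

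**Benchmark.** Predicting every label absent makes $s$ errors on average. For $a\in(0,1)$, we require a classifier to remove a fraction $a$ of these errors:

$$A^*(m,R)=\inf\{A_\mu(h):\ \operatorname{rank}h\le R,\ A_0(h)\le(1-a)s\}.$$

**Theorem 3. [Trade-off between rank, accuracy and attackability]** *Fix $s>0$, $a\in(0,1)$ and $\mu\in(0,\frac12)$. Let $m\to\infty$ with $\log^8m\le R=o(m)$, and put $t=R/(\mu\sqrt{am})$. Then*

$$
A^*(m,R)=
\begin{cases}
(1+o(1))\,am\,\bar\Phi(t) & \text{if } t=O(1),\\[3pt]
m\exp\!\bigl(-(\tfrac12+o(1))\min\{t^2,\log m\}\bigr) & \text{if } t\to\infty,\ t^2=O(\log m),\\[3pt]
(1+o(1))\,\mu^2am/R & \text{if } t^2/\log m\to\infty .
\end{cases}
$$

**Remark 3.** Logarithmic rank suffices for clean accuracy on this task. However, an accurate classifier can lose a vanishing fraction of its labels exactly when $m=o(R^2)$. An adversary thus reduces the number of labels that rank $R$ supports from exponential to quadratic. The upper bounds in Theorem 3 come from Theorem 2, so neither the constant inside $\bar\Phi$ in Theorem 2(a) nor the leading constant in Theorem 2(b) can be improved.

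### Attackability under the Nuclear-norm Countermeasure

Rank is often controlled through a penalty. For a training set $\{(x_i,y_i)\}$, the nuclear-norm SVM minimizes

$$\sum_{i}\sum_{j=1}^m\bigl(1-y_{ij}h_j(x_i)\bigr)_++\lambda\|W\|_* . \tag{4}$$

**Theorem 4. [Attackability of the nuclear-norm SVM]** *For large $m$ there is a training set with inputs $x_0=0,x_1,\dots,x_m\in\mathbb R^m$, where $y_{ij}=1$ exactly when $i=j$, and the singular values of $(x_1,\dots,x_m)$ lie in $[1,1+1/\log m]$. Under the uniform distribution on this set:*

*(a) The per-label hard-margin SVM has $A_\mu=0$ for every $\mu<\frac12$.*

*(b) For every $\lambda\in(0,1]$, every minimizer of (4) has $A_0=o(1)$, but $A_\mu\ge(\frac12-o(1))m$ at $\mu=\log^6m/\sqrt m$.*

*(c) For every $\lambda>1+1/\log m$, every minimizer of (4) has $W=0$.*

**Remark 4.** Outside an interval of $\lambda$ of vanishing length, the classifier is either constant or highly attackable. In the hard-margin limit, the scale $m^{-1/2}$ is the worst possible up to logarithms. Indeed, if every label is separable with margin $\gamma$, the hard-margin solution of least nuclear norm has $\|W\|\le\|W\|_*\le m/\gamma$. It loses at most $\mu^2m^2/\gamma^2$ labels, which is $o(m)$ for $\mu=o(\gamma/\sqrt m)$.

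## 6 Conclusion

We have determined the worst-case price of low rank for the attackability of linear multi-label classifiers. Rank of order $\sqrt m$ separates classifiers that must lose a constant fraction of their labels from those that need not. Lowering the rank may improve generalization, as Yang, Han and Zhang (2021a) argued, but no improvement of a generalization bound can remove this price. Their experiments use at most 27 labels and do not conflict with our results for large $m$. In the middle regime of Theorem 3 we obtain only the exponent. The leading constant there, and the corresponding question for deep networks, remain open.

# Supplementary

We use four standard facts (Boucheron, Lugosi and Massart 2013; Vershynin 2018). Let $G$ be a $D\times n$ matrix of independent standard normal entries.

- **(F1)** If $f$ is $\Lambda$-Lipschitz in the Frobenius norm and $u\ge0$, then $\Pr[f(G)>\mathbb Ef(G)+\Lambda u]\le e^{-u^2/2}$.
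- **(F2)** $\Pr[\|G\|>\sqrt D+2\sqrt n]\le e^{-n/2}$.
- **(F3)** Let $X=GG^\top/n$, or let $X$ be $D/n$ times a uniformly random rank-$n$ orthogonal projection of $\mathbb R^D$. For fixed $u,v$ and $\varepsilon\in(0,1)$,
$$\Pr\bigl[|u^\top(X-I)v|>\varepsilon\|u\|\|v\|\bigr]\le4e^{-c\varepsilon^2n},$$
where $c>0$ is absolute. This is the Johnson–Lindenstrauss estimate combined with polarization.
- **(F4)** For $\varepsilon\in(0,1)$, the unit ball of $\mathbb R^n$ contains an $\varepsilon$-net of size at most $(3/\varepsilon)^n$.

## Proof of Lemma 1

Suppose that the lemma fails for some $\delta$. There is then a sequence of configurations with $k\to\infty$ and $N/k\to\infty$ such that

$$\#\{j:\langle u_j,r\rangle\ge1\}<(1-\delta)k\quad\text{whenever }\|r\|^2\le k. \tag{5}$$

Let $\iota$ be a uniform index, $M=\mathbb E\,u_\iota u_\iota^\top$ and $q_j=u_j^\top Mu_j>0$. For a unit vector $\omega$, applying (5) to $\pm\sqrt k\,\omega$ gives $\omega^\top M\omega\le1/k+2k/N$. Hence $\|M\|\to0$.

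Let $g\sim\mathcal N(0,M)$. Then $\|g\|^2$ has mean $1$ and variance $2\operatorname{tr}M^2\le2\|M\|$, so $\Pr[\|g\|>2]\to0$. Applying (5) to $\sqrt k\,g/2$ gives

$$\mathbb E\,\bar\Phi\bigl(2/\sqrt{kq_\iota}\bigr)\le k/N+\Pr[\|g\|>2]\to0 .$$

Therefore $kq_\iota\to0$ in probability.

Draw independent uniform indices $\iota_1,\dots,\iota_n$, where $n=\lfloor(1-\delta/2)k\rfloor$. Put $\bar u=\mathbb Eu_\iota$ and $v=\sum_{i\le n}(u_{\iota_i}-\bar u)$. Then $\mathbb E\|v\|^2\le n$.

Given $\iota_1=j$, the variable $\langle u_j,v\rangle$ has mean $1-\langle u_j,\bar u\rangle$ and variance at most $nq_j$. Also $|\langle u_j,\bar u\rangle|\le\sqrt{q_j}$. Thus $\langle u_{\iota_1},v\rangle\to1$ in probability. The probability that $\iota_1$ is drawn again is at most $n/N\to0$.

Fix $\eta\in(0,1)$ with $(1+\eta)(1-\delta/2)\le(1-\eta)^2$. By symmetry and Markov's inequality, with probability tending to $1$, at least $(1-\delta)k$ distinct indices satisfy $\langle u_j,v\rangle\ge1-\eta$. With probability at least $\eta/(1+\eta)$, we have $\|v\|^2\le(1+\eta)n$. Eventually these events intersect, and then $r=v/(1-\eta)$ contradicts (5). ∎

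## Proof of Theorem 1

Let $V$ be an $R$-dimensional subspace containing the rows of $W$, with orthogonal projection $P$. Put $\tau_j=\|P\phi_j\|^2$. Since $\sum_j\phi_j\phi_j^\top\preceq I$, we have $\sum_j\tau_j\le R$.

The vector $x^{(j)}=\xi+\sum_{i\ne j:\,y_i=1}\phi_i$ is independent of $y_j$. Call label $j$ *pivotal* if

$$h_j(x^{(j)})<0<h_j(x^{(j)}+\phi_j).$$

By independence and a union bound, this has probability at least $J_j^+=\max\{J_j,0\}$. A pivotal label has $w_j\neq0$ and

$$0<y_jh_j(x)<\langle w_j,\phi_j\rangle\le\|w_j\|\sqrt{\tau_j}. \tag{6}$$

**Part (a).** Let $\Psi_R(u)$ be the probability that the first coordinate of a uniform unit vector in $\mathbb R^R$ is at least $u$. This coordinate has density proportional to $(1-u^2)^{(R-3)/2}$ on $[-1,1]$. For $R\ge3$, the function $\Psi_R$ is therefore convex and nonincreasing on $[0,\infty)$. So is $\tau\mapsto\Psi_R(\sqrt\tau/\mu)$.

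Take $r$ uniform on the sphere of radius $\mu$ in $V$, independently of the instance. By (6) and Jensen's inequality, the expected number of errors is at least

$$\sum_jJ_j^+\,\Psi_R(\sqrt{\tau_j}/\mu)\ \ge\ J\,\Psi_R\bigl(\sqrt{R/J}/\mu\bigr),$$

where we used $\sum_jJ_j^+\tau_j\le R$. Some fixed $r$ does at least as well.

Write a uniform unit vector as a normalized Gaussian vector $(g_1,g')$. For $0\le u<1$, its first coordinate is at least $u$ exactly when $g_1\ge u\|g'\|/\sqrt{1-u^2}$. Convexity of $\bar\Phi$ on $[0,\infty)$ and $\mathbb E\|g'\|\le\sqrt R$ give

$$\Psi_R(u)\ge\bar\Phi\bigl(u\sqrt R/\sqrt{1-u^2}\bigr). \tag{7}$$

Substituting $u=\sqrt{R/J}/\mu$ proves (a).

**Part (b).** Put $\eta=\delta/2$, let $K_0$ be the constant of Lemma 1 for $\eta$, and take $K=K_0/\eta$. Fix an instance with $N>0$ pivotal labels. Set $\tau=(1+\eta)R/N$ and $k=\mu^2/\tau$.

At most $N/(1+\eta)$ labels have $\tau_j>\tau$. The number of pivotal labels with $\tau_j\le\tau$ is therefore at least

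$$\frac{\eta N}{1+\eta}=\frac{\eta Rk}{\mu^2}\ge K_0k .$$

If $k\ge K_0$, apply Lemma 1 to their vectors $-y_jw_j/\|w_j\|$ and multiply the resulting $r$ by $\sqrt\tau$. This perturbation has norm at most $\mu$. By (6), it flips at least $(1-\eta)k$ labels. Thus in every case

$$C^*_\mu(h;x,y)\ge\frac{1-\eta}{1+\eta}\cdot\frac{\mu^2N}{R}-K_0 .$$

Taking expectations and using $\mathbb EN\ge J$ proves (b). ∎

## Proof of Lemma 2

For $F\in[0,\infty)^m$, put $U=\operatorname{diag}(F)^{1/2}W$ and $\Gamma=UU^\top$. Let $\hat\Gamma$ be $\Gamma$ with its eigenvalues clipped at $1$, and let $c_j(F)=\hat\Gamma_{jj}$. These functions are continuous, and $0\le c_j\le\Gamma_{jj}\le F_j$.

The map

$$F\longmapsto\left(\frac{(T^2p-c_j(F))_+}{T^2-1}\right)_{j\le m}$$

sends the cube $[0,T^2p/(T^2-1)]^m$ continuously into itself. Take a fixed point, which exists by Brouwer's theorem. If $F_j=0$, then $c_j=0$ and the $j$th coordinate of the image is positive, a contradiction. Hence

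$$(T^2-1)F_j+c_j=T^2p\quad\text{for all }j. \tag{8}$$

Since $c_j\le F_j$, equation (8) gives $c_j\le p$. The matrices $\Gamma$ and $U^\top U=\sum_jF_jw_jw_j^\top$ have the same nonzero eigenvalues. Therefore $\operatorname{tr}\Pi=\sum_jc_j\le pm$.

By the singular value decomposition, $U\Pi^{-1}U^\top$ acts as $\max\{\lambda,1\}$ on each eigenvector of $\Gamma$ with eigenvalue $\lambda>0$. It vanishes on the kernel of $\Gamma$. Thus

$$U\Pi^{-1}U^\top\preceq I+H,\qquad H=\Gamma-\hat\Gamma\succeq0 .$$

By (8), $H_{jj}\le F_j-c_j=T^2(F_j-p)$.

Write $v=U^\top z$, where $z_j=\pm\sqrt{F_j}$ on $S$ and $z_j=0$ elsewhere. The norm of a positive semidefinite matrix is at most its trace. Applying this to the principal submatrix of $H$ on $S$ gives

$$v^\top\Pi^{-1}v\le\|z\|^2\Bigl(1+\sum_{j\in S}H_{jj}\Bigr),$$

and (2) follows. For orthonormal rows, $F_j=c_j=p$ solves (8). ∎

## Proof of Theorem 2

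Put $\ell=\log m$ and $T_0=\gamma/\mu>1$. The constant $\eta\in(0,1/8]$ is chosen small in terms of $T_0$ and $\delta$. Constants $C$ depend only on these parameters, and $m$ is large.

**Clean scores.** Both constructions below have at most $C\ell$ blocks. Each block either uses the identity or has $R_i\ge R/(C\ell)\ge\ell^6/C$. Let $w_{j,i}$ and $x_{(i)}$ be the components of $w_j$ and $x$ in $E_i$. Apply (F3) with $\varepsilon=1/\ell$ to every label and block. Except with probability $Cm\ell\,e^{-\ell^4/C}$,

$$|\langle w'_j-w_j,x\rangle|\le\frac1\ell\sum_i\|w_{j,i}\|\,\|x_{(i)}\|\le\frac{\|x\|}{\ell}\quad\text{for all }j .$$

This proves (3). On this event, $C^*_\mu(h';x,y)\le n_\gamma(x,y)+\operatorname{amp}(W',y)$. It remains to bound (1) with failure probability $o(m^{-3})$.

### Part (a)

**Blocks.** The $n$th largest singular value of $W$ has square at most $m/n$. Put $B=\ell^3$ and $R_*=\lfloor\eta R/\ell\rfloor$. Let $L$ be the least integer with $mB^{-L}\le R_*$, so $1\le L\le\ell$.

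Consider the right singular vectors with nonzero singular values. Let $E_0$ be spanned by those of index at most $mB^{-L}$. For $1\le i\le L$, let $E_i$ be spanned by those of index in $(mB^{-i},mB^{1-i}]$. Empty blocks contribute nothing. Let $V_i$ have these vectors as columns, and put $W_i=WV_i$. The column spaces of the $W_i$ are mutually orthogonal. For $i\ge1$,

$$\dim E_i\le D_i:=mB^{1-i},\qquad\|W_i\|^2\le B^i .$$

Use the identity on $E_0$. On the other blocks use Gaussian sketches $G_iG_i^\top/R_i$, where $R_1=R-LR_*\ge(1-\eta)R$ and $R_i=R_*$ for $i\ge2$. The total rank is at most $R$, and $R_*\le R_i\le D_i$ for $i\ge1$.

Put $\nu_i=(\sqrt{D_i}+2\sqrt{R_i})/R_i$, so that $\nu_i\le3\sqrt{D_i}/R_*$. Since $R\le m/\ell$, for large $m$ we have

$$
\max_{i\ge1}\nu_i=\nu_1\le\frac{(1+\eta)\sqrt m}{(1-\eta)R},\qquad \max_{i\ge1}\nu_i\|W_i\|\le\frac{3\sqrt{mB}}{R_*}\le\frac{C\ell^{5/2}\sqrt m}{R}. \tag{9}
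$$

**Reduction to a fixed ball.** By (F2), except with probability $Le^{-R_*/2}$, all blocks satisfy $\|G_i\|\le R_i\nu_i$. Call this event $\mathcal E$. For $\|r\|\le1$, put

$$z_0=V_0^\top r,\qquad z_i=\frac{G_i^\top V_i^\top r}{R_i\nu_i}.$$

On $\mathcal E$, the vector $z=(z_0,\dots,z_L)$ lies in a unit ball of dimension at most $R$. Moreover,

$$W'r=Z(z):=W_0z_0+\sum_{i\ge1}\nu_iW_iG_iz_i .$$

We bound the number of large coordinates of $Z(z)$ over this whole ball.

**One point of the ball.** Fix $z$, without conditioning on $\mathcal E$, and fix a label $j$. Put

$$\alpha=\|V_0^\top w_j\|,\qquad\beta=\sqrt{1-\alpha^2},\qquad\zeta=\sqrt{1-\|z_0\|^2}.$$

The variable $-y_jZ_j(z)$ is Gaussian, with mean at most $\alpha\|z_0\|$ and standard deviation at most $\nu_1\beta\zeta$. Let $T=(1-\eta)T_0>1$. By the Cauchy–Schwarz inequality,

$$\alpha\|z_0\|+T\beta\zeta\le T(\alpha\|z_0\|+\beta\zeta)\le T .$$

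It follows that

$$\Pr[-y_jZ_j(z)\ge T]\le q:=\bar\Phi(T/\nu_1).$$

If the variance is zero, this holds because the mean is at most $1<T$.

Let $\psi$ equal $0$ on $(-\infty,T]$, equal $1$ on $[T+\eta T_0/2,\infty)$, and be linear in between. Define

$$f_z=\Bigl(\sum_j\psi(-y_jZ_j(z))^2\Bigr)^{1/2}.$$

Then $\mathbb Ef_z\le\sqrt{mq}$. By (9) and the orthogonality of the column spaces, $f_z$ is $C\ell^{5/2}\sqrt m/R$-Lipschitz in the entries of $(G_1,\dots,G_L)$. Applying (F1) with $u^2=8R\ell$ gives

$$f_z\le\sqrt{mq}+C\ell^3\sqrt{m/R} \tag{10}$$

except with probability $m^{-4R}$.

**All points of the ball.** By (F4), inequality (10) holds throughout an $m^{-2}$-net except with probability $(3/m^2)^R$. On $\mathcal E$, each linear form $Z_j$ has norm at most $\max\{1,\max_iR_i\nu_i^2\}\le9m$. Moving to a nearest net point therefore changes it by at most $9/m\le\eta T_0/2$. Every label with $-y_jZ_j(z)\ge T_0$ then contributes $1$ to $f^2$ at that net point. Hence

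$$\operatorname{amp}(W',y)\le\bigl(\sqrt{mq}+C\ell^3\sqrt{m/R}\bigr)^2\le(1+\delta)mq+\ell^7m/R .$$

For small $\eta$, (9) gives $T/\nu_1\ge(1-\delta)T_0R/\sqrt m$. This proves (a).

### Part (b)

**Blocks.** Apply Lemma 2 with $T=T_0/(1+\eta)>1$ and $p=(1-4\eta)R/m$. Consider the levels $1,(1+\eta)^{-1},(1+\eta)^{-2},\dots$, stopping at the first one that is at most $\eta p$. Round each eigenvalue $\lambda$ of $\Pi$ up to the nearest level. The rounded value is at most $(1+\eta)\lambda+\eta p$.

Group the eigenvectors by rounded value into nonempty blocks $E_1,\dots,E_L$, with dimensions $D_i$ and levels $\pi_i$. Then $L\le C\ell$, and $L=1$ for orthonormal rows. Since the row space has dimension at most $m$,

$$\sum_i\pi_iD_i\le(1+2\eta)pm\le(1-2\eta)R .$$

Set $R_i=\min\{D_i,\lceil\pi_iD_i+\eta R/L\rceil\}$. These ranks sum to at most $(1-\eta)R+L\le R$, and $R_i\ge\pi_iD_i$. Let $X_i$ be $D_i/R_i$ times a uniformly random rank-$R_i$ orthogonal projection in $E_i$. This is the identity when $R_i=D_i$. Put $X=\sum_iX_i$.

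**One set of labels.** Fix $v$ in the row space, with components $v_i\in E_i$. We have $\|X_iv_i\|^2=(D_i/R_i)\,v_i^\top X_iv_i$. By (F3), except with probability $4Le^{-c\eta^3R/L}$,

$$\|Xv\|^2\le(1+\eta)\sum_i\frac{\|v_i\|^2}{\pi_i}\le(1+\eta)\,v^\top\Pi^{-1}v . \tag{11}$$

**All sets of labels.** Let $k=\lfloor1/(T^2p)\rfloor+1\le3m/R$. Apply (11) to $v_S=-\sum_{j\in S}y_jF_jw_j$ for every set $S$ of size $k$. The total failure probability is at most

$$4L\exp\bigl(3m\ell/R-c\eta^3R/L\bigr).$$

This is $o(m^{-3})$ when $R^2\ge CLm\ell$ for a sufficiently large $C$, which covers both stated ranges.

Suppose that these inequalities hold and $\operatorname{amp}(W',y)\ge k$. Choose a witnessing $r$ and a set $S$ of $k$ labels that it attacks. Summing their inequalities with weights $F_j$ gives

$$T_0F(S)\le\langle Xv_S,r\rangle\le\|Xv_S\|.$$

Together with (11) and (2), this implies

$$T^2F(S)^2\le F(S)\bigl(1+T^2F(S)-T^2pk\bigr).$$

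Thus $T^2pk\le1$, contrary to the choice of $k$. We conclude that

$$\operatorname{amp}(W',y)\le\frac1{T^2p}=\frac{(1+\eta)^2}{1-4\eta}\cdot\frac{\mu^2m}{\gamma^2R},$$

which proves (b) for small $\eta$. ∎

## Proof of Theorem 3

**Lower bounds.** The task is additive, with $\phi_j=e_j$ and $\xi=0$. For $m\ge2s$, both values of each label have probability at least $s/m$. Hence $A_0(h)\ge(s/m)\sum_j(1-J_j)$, and the accuracy requirement forces $J\ge am$. Both bounds of Theorem 1 increase with $J$. Since $R\to\infty$ and $R=o(m)$, they give

$$A^*\ge\max\Bigl\{am\,\bar\Phi\bigl((1+o(1))t\bigr),\ (1-o(1))\frac{\mu^2am}{R}\Bigr\}. \tag{12}$$

**Upper bounds.** Fix small $\eta,\delta>0$ and put $m'=\lceil(a+\eta)m\rceil\le m$. Predict all labels $j>m'$ absent. To the first $m'$ labels, apply Theorem 2 with $h_j(x)=x_j-(1-\eta)$ and $\gamma=1-2\eta>\mu$. These rows are orthonormal.

Except with probability $(es/\log m)^{\log m}=o(m^{-3})$, we have $\|x\|^2\le\log m$, and therefore $\|x\|/\log m'<\eta$. In that case (3) makes the first $m'$ predictions correct, and $n_\gamma$ counts only positive labels.

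By Fubini's theorem, some fixed output of the algorithm satisfies the conclusions of Theorem 2 outside a set of instances of probability $O(m^{-3})$. For this output,

$$A_0\le s(1-m'/m)+O(m^{-2})\le(1-a)s .$$

Positive labels contribute at most $s$ to $A_\mu$, and the exceptional instances contribute $O(m^{-2})$. In the first two regimes, Theorem 2(a) gives

$$A^*\le s+1+(1+\delta)m'\,\bar\Phi\!\left((1-\delta)\frac{\gamma R}{\mu\sqrt{m'}}\right)+\frac{m\log^7m}{R}.$$

In the third regime, Theorem 2(b) gives

$$A^*\le s+1+(1+\delta)\frac{\mu^2m'}{\gamma^2R}.$$

Let $m\to\infty$ and then $\eta,\delta\to0$. The first and third regimes match (12). In the second, $R=m^{1/2+o(1)}$ and $\bar\Phi(t)=e^{-(1/2+o(1))t^2}$, so the bounds again match. ∎

## Proof of Theorem 4

Put $\theta=1/\log m$ and $\varepsilon=\theta^2$. By (F3) and a union bound, there is an orthogonal projection $P$ of rank $R_0=\Theta(\log^5m)$ such that every entry of $(m/R_0)P-I$ has absolute value at most $\varepsilon$. Let $Q=I-P$, $B=I+\theta P$ and $x_i=Be_i$ for $i\ge1$.

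**Part (a).** The weights $w_j=2B^{-1}e_j$ and biases $b_j=-1$ give every signed score the value $1$, and $\|w_j\|\le2$. Each hard-margin SVM therefore has margin at least $\frac12$.

**Part (c).** Let $\mathcal L$ denote the total hinge loss. The examples $x_0$ and $x_j$ contribute at least $2-(WB)_{jj}$ on label $j$. Hence

$$\mathcal L\ge2m-\operatorname{tr}(WB)\ge2m-(1+\theta)\|W\|_* . \tag{13}$$

If $\lambda>1+\theta$ and $W\ne0$, the objective exceeds $2m$. The choice $W=0$, $b_j=-1$ attains $2m$.

**Part (b).** Put $\kappa=2/(1-2\varepsilon)\le2+8\varepsilon$. The classifier with weights $\kappa mP/((1+\theta)R_0)$ and biases $-1-\kappa\varepsilon$ has zero hinge loss and nuclear norm $\kappa m/(1+\theta)$. Every minimizer therefore satisfies

$$\frac{1+\theta}{\lambda}\,\mathcal L+(1+\theta)\|W\|_*\le(2+8\varepsilon)m . \tag{14}$$

In particular, $\|W\|_*\le3m$.

Write its singular value decomposition as $W=\sum_k\sigma_ku_kv_k^\top$. For a unit vector $v$,

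$$\|Bv\|=\sqrt{(1+\theta)^2-(2\theta+\theta^2)\|Qv\|^2}\le1+\theta-\tfrac\theta2\|Qv\|^2 .$$

With $\Delta=\sum_k\sigma_k\|Qv_k\|^2$, this gives $\operatorname{tr}(WB)\le(1+\theta)\|W\|_*-\theta\Delta/2$. Combining it with the first inequality of (13), with (14), and with $\lambda\le1$, we obtain

$$\theta\mathcal L+\theta\Delta/2\le8\varepsilon m .$$

Thus $\mathcal L=o(m)$, which gives $A_0=o(1)$. Also,

$$\|WQ\|_*\le\sum_k\sigma_k\|Qv_k\|\le\sqrt{3m\Delta}=o(m).$$

The sum of the absolute diagonal entries of $WQ$ is at most its nuclear norm. So, for all but $o(m)$ labels $j$, we have $|(WQ)_{jj}|\le\frac12$, and both hinge terms of label $j$ at $x_0$ and $x_j$ are at most $\frac12$.

Put $\rho=\max_i\|Pe_i\|\le\sqrt{2R_0/m}$. Since $WB=(1+\theta)WP+WQ$, these labels satisfy

$$\tfrac12\le-b_j\le(1+\theta)(WP)_{jj}\le2\rho\|Pw_j\| .$$

The Frobenius norm of $WQ$ is also $o(m)$, so all but $o(m^2)$ of its entries have absolute value at most $\frac12$. Consequently, for all but $o(m^2)$ pairs $(i,j)$, we have $Pw_j\ne0$ and

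$$|h_j(x_i)|\le2\rho\|Pw_j\|+\tfrac12+|b_j|\le6\rho\|Pw_j\| .$$

Take $r$ uniform on the sphere of radius $\mu=\log^6m/\sqrt m$ in the range of $P$. Each such pair is misclassified with probability at least $\Psi_{R_0}(6\rho/\mu)$. Since $\rho\sqrt{R_0}/\mu=O(1/\log m)$, inequality (7) shows that this probability is at least $\frac12-o(1)$. Averaging over the pairs proves (b). ∎
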